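\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Convex Implicit Bias is Bayes Optimal for Every Log-Concave Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An over-parameterized linear model fits its training data in infinitely many ways, and mirror descent returns the fit that minimizes a convex potential. Varma and Hassibi found the best separable convex potential when the signal has independent coordinates, the covariance is diagonal, and the dimension is proportional to the sample size. We ask whether a convex potential can match Bayesian inference without any of these assumptions, and we show that it can for every log-concave prior. For Gaussian data of any dimension and covariance, we attach to the prior one convex function, which depends on neither the sample size nor the noise level. The interpolator nearest to a sublevel set of this function has the smallest generalization error of any implicit bias, convex or not. Least squares over a sublevel set has the smallest generalization error of any estimator. Each error is given by a scalar equation. With $m$ samples, the bounds hold up to relative perturbations $O(m^{-1/8})$ of the equation and of the error, with universal constants. As a consequence, the centroids of random sections of an isotropic convex body, in all proportional codimensions, are approximately the minimizers of a single convex function.
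\end{abstract}

\section{Introduction}

When a linear model has more parameters $n$ than training points $m$, the training loss vanishes on an affine subspace, and the optimizer decides which point of it is returned. Mirror descent with a strictly convex potential $\Psi$, started at the minimizer of $\Psi$, returns \cite{GLSS,AH}
\begin{equation}\label{eq:bias}
\hat\beta=\argmin_{\beta\in\R^n}\Psi(\beta)\quad\text{s.t.}\quad X\beta=y .
\end{equation}
Varma and Hassibi \cite{VH} asked which $\Psi$ generalizes best. They treated signals with independent coordinates, diagonal covariance, and the limit $m/n\to\delta$. They proved a lower bound for separable convex potentials and attained it when a smoothed version of the prior is log-concave. Their potential changes with $\delta$ and with the noise level, and they left the non-asymptotic problem open.

Prior knowledge is often not of product form. A signal may be monotone, have small total variation, or be a positive semidefinite matrix. Even a product prior loses its product form, in the coordinates that measure prediction error, once the features are correlated. The natural benchmark is then the posterior mean, which is defined by an integral. The obvious potential, the negative log-density of the prior, targets the posterior mode instead, and for a uniform prior it selects nothing. This leads to the question studied here:
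\begin{center}
\emph{Can minimizing one fixed convex function be as good as computing the posterior mean?}
\end{center}

We show that it can for every log-concave prior. The reason is geometric. We construct nested convex bodies indexed by a number $d$ of degrees of freedom. The body of index $d$ contains the typical posterior means of all Gaussian denoising problems with at most $d$ degrees of freedom. Seen from a typical signal, it is no wider than a $d$-dimensional subspace. These two properties determine the error of convex optimization over the body, and a separate information-theoretic argument shows that no method does better. Both arguments rest on variance bounds for denoising that involve neither the ambient dimension nor the conditioning of the prior.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\Id$ for the identity. Mutual information, differential entropy and relative entropy are $I$, $h$ and $\KL$. The Fisher information of a random vector $V$ with density $p$ is $\mathcal I(V):=\E|\nabla\log p(V)|^2$. The vector $H\sim\mathcal N(0,\Id_n)$ is independent of the signal and the data. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are universal, and $C$ may change from line to line.

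\section{Problem Setup}

We observe $y_i=x_i^T\beta^*+z_i$ for $i=1,\dots,m$, or $y=X\beta^*+z$. The generalization error $r(\hat\beta)$ is the expected squared prediction error on a fresh sample.

\begin{assumption}[Over-parameterization]\label{a:size}
With $\eps:=m^{-1/8}$, the ratio $\delta:=m/n$ satisfies $\delta\le1-6\eps$. The dimension $n$ may be arbitrarily large compared with $m$.
\end{assumption}

\begin{assumption}[Gaussian data]\label{a:data}
The $x_i\sim\mathcal N(0,\Sigma)$ and $z_i\sim\mathcal N(0,\sigma^2)$ are independent. The matrix $\Sigma\succ0$ is arbitrary, and $\sigma\ge0$.
\end{assumption}

\begin{assumption}[Log-concave prior]\label{a:prior}
The signal $\beta^*$ is independent of $(X,z)$ and has a log-concave density on $\R^n$.
\end{assumption}

As in \cite{VH}, the learner knows the prior, $\Sigma$ and $\sigma$. We work in whitened coordinates. Let $\theta:=\Sigma^{1/2}\beta^*$, with law $\pi$, and let $G:=X\Sigma^{-1/2}$. Then $\pi$ is log-concave, $G$ has independent standard Gaussian entries, and
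\[
y=G\theta+z,\qquad r(\hat\theta)=\sigma^2+|\hat\theta-\theta|^2 .
\]
A potential $\Psi$ in these coordinates is the potential $\Psi(\Sigma^{1/2}\beta)$ in \eqref{eq:bias}. All probabilities are over both the signal and the data.

Let $\mathcal S:=\{x:Gx=y\}$. An \emph{estimator} is any measurable, possibly randomized, function of $(G,y)$. An \emph{implicit bias} is an estimator that returns a point of $\mathcal S$ and depends on the data only through the set $\mathcal S$. Minimizing any fixed potential over $\mathcal S$ is an implicit bias, whether or not the potential is convex or separable.

\subsection{Contributions}
\begin{itemize}
\item \textbf{Fundamental limits.} Theorem \ref{thm:lower} gives non-asymptotic lower bounds for all implicit biases and for all estimators. The prior enters only through one scalar function.
\item \textbf{Optimal implicit bias.} Theorem \ref{thm:upper} attains both bounds with the sublevel sets of one convex function $\Psi_*$. Only the level depends on $m$ and $\sigma$.
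\item \textbf{Posterior means and centroids.} Unless the learning curve drops abruptly near $m$, convex optimization recovers the posterior mean itself (Theorem \ref{thm:mean}). Without noise, no level needs to be tuned. For isotropic convex bodies and proportional codimension, the condition on the learning curve always holds (Corollary \ref{cor:centroid}).
\end{itemize}

\subsection{Related Work}
The closest work is \cite{VH}. Constructing an optimal loss or penalty by inverting a Moreau envelope goes back to \cite{Gri,BBEY,AG}. Advani and Ganguli \cite{AG} used message passing to argue that convex M-estimation matches Bayesian inference for log-concave product priors. Celentano and Montanari \cite{CM} gave a rigorous theory of convex penalties for such signal models and identified the role of log-concavity. Tan, Yang and Rush \cite{TYR} treat right-rotationally invariant designs. In these regression results the signal is described by a one-dimensional law, $m$ is proportional to $n$, and the optimal penalty changes with the effective noise. Liu \cite{Liu} studies whether one penalty can reproduce the posterior mean exactly at two noise levels. Our statement is approximate and high-dimensional.

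The Bayes risk for i.i.d.\ priors was determined in \cite{RP,BKMMZ}. State evolution with non-separable denoisers \cite{BMN} gives the error of an algorithm for dependent coordinates, but no lower bound on the Bayes risk. Dimension-free results with relative error are known for ridge regression \cite{ChM}. The link between denoising and convex recovery appears in \cite{ALMT,OH}. To our knowledge, Bayes optimality of a convex program was not known for general log-concave priors, even in the proportional limit.

Our upper bounds use the convex Gaussian min-max theorem \cite{Gor,TOH}. Our lower bound adds one sample at a time, as in \cite{RP}, along a discrete version of the adaptive interpolation of \cite{BM}. Log-concavity is used to prove concentration of overlaps in \cite{BPS}. Proposition \ref{p:var} is proved by the $L^2$ method \cite{CFM,Ngu}. Its part (c) is an analogue of the varentropy bound of \cite{Ngu,FMW}, with the dimension replaced by the degrees of freedom.

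\section{Main Results}

\subsection{The Non-Linear Equations}
For $\tau>0$ let $V_\tau:=\theta+\tau H$, $\eta_\tau(v):=\E[\theta\mid V_\tau=v]$ and $\iota(\tau):=I(\theta;V_\tau)$. The \emph{degrees of freedom} of the prior at noise level $\tau$ are
\begin{equation}\label{eq:d}
d(\tau):=\tau^{-2}\,\E|\theta-\eta_\tau(V_\tau)|^2=n-\tau^2\mathcal I(V_\tau).
\end{equation}
This function is continuous and decreases strictly from $n$ to $0$ (Proposition \ref{p:mono}). For $t\in[-\eps,6\eps]$, consider the two separate equations
\begin{subequations}
\begin{align}
\frac{\sigma^2}{\tau^2}+d(\tau)+\frac{(m-d(\tau))^2}{n-d(\tau)}&=(1+t)m,\label{eq:int}\\
\frac{\sigma^2}{\tau^2}+d(\tau)&=(1+t)m.\label{eq:bayes}
\end{align}
\end{subequations}
The left side of \eqref{eq:int} equals $\sigma^2/\tau^2+2m-n+(n-m)^2/(n-d(\tau))$. Both left sides are therefore strictly decreasing in $\tau$, and under Assumption \ref{a:size} each equation has exactly one solution. We call the solutions $\tau_*(t)$ and $\tau_B(t)$, respectively, and set
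\[
\alpha_*^2(t):=m\tau_*^2(t),\qquad \alpha_B^2(t):=m\tau_B^2(t).
\]
The optimal errors correspond to $t=0$. The small perturbation $t$ lets us avoid any regularity assumption on the prior. At $t=0$, equation \eqref{eq:int} can be rearranged as
\begin{equation}\label{eq:VH}
\alpha^2=\frac{\delta\sigma^2}{1-\delta}+\frac{\delta(1-\delta)}{n^{-2}\,\mathcal I(V_{\alpha/\sqrt m})},
\end{equation}
which is the equation of \cite{VH} with a multivariate Fisher information.

\subsection{Fundamental Limits}

\begin{theorem}[Lower bounds]\label{thm:lower}
Under Assumptions \ref{a:size}--\ref{a:prior}:
\begin{enumerate}[label=(\alph*)]
\item Every implicit bias satisfies $r(\hat\theta)\ge(1-C\eps)\,\alpha_*^2(6\eps)$ with probability at least $1-C\eps$.
\item Every estimator satisfies $r(\hat\theta)\ge(1-C\eps)\,\alpha_B^2(6\eps)$ with probability at least $1-C\eps$.
\end{enumerate}
\end{theorem}

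The proof is in Appendix \ref{app:lower}. Both parts reduce to a noiseless problem. For (a), label noise moves the set $\mathcal S$ in the same way as adding Gaussian noise to the signal. For (b), label noise acts like many additional features with tiny coefficients.

\subsection{Optimal Implicit Bias}
We start from the inverse Moreau envelope of the smoothed negative log-density,
\begin{equation}\label{eq:psi}
U_\tau(v):=-\log\int e^{-|v-x|^2/2\tau^2}\pi(dx),\qquad
\psi_\tau(x):=\sup_{v\in\R^n}\Big\{U_\tau(v)-\frac{|v-x|^2}{2\tau^2}\Big\}.
\end{equation}
For each integer $j\ge1$ with $j^4<n$, define $\tau_j$ by $d(\tau_j)=j^4$, and put
\begin{align}
F_j(x)&:=\sup_{1\le q\le2}\Big\{\psi_{\sqrt q\,\tau_j}(x)-\frac{j^4}{2q}\Big\}-\iota(\tau_j),\label{eq:F}\\
K_j&:=\{x:\ F_i(x)\le3i^3-1/j\ \text{ for all } i\ge j\text{ with } i^4<n\}.\label{eq:K}
\end{align}
For $j^4\ge n$ put $K_j:=\R^n$. These sets depend only on $\pi$. Let $j(\tau)$ be the least positive integer with $j^4\ge d(\tau)+m^{3/4}$.

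\begin{theorem}[Optimal $\Psi$]\label{thm:upper}
There is a convex coercive function $\Psi_*:\R^n\to\R$, depending only on $\pi$, that has every $K_j$ with $j^4<n$ as a sublevel set. Under Assumptions \ref{a:size}--\ref{a:prior}, the following hold with probability at least $1-C\eps$.
\begin{enumerate}[label=(\alph*)]
\item With $j=j(\tau_*(-\eps))$, every minimizer $\hat\theta$ of the convex potential $\dist(\cdot,K_j)^2$ over $\mathcal S$ satisfies
\[r(\hat\theta)\le(1+C\eps)\,\alpha_*^2(-\eps).\]
\item With $j=j(\tau_B(-\eps))$, every minimizer $\hat\theta$ of $|y-Gx|^2$ over $x\in K_j$ satisfies
\[r(\hat\theta)\le(1+C\eps)\,\alpha_B^2(-\eps).\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:upper}. The potential in (a) is differentiable. Adding a sufficiently small multiple of $|x|^2$ makes it strictly convex, as mirror descent requires, and preserves the bound with a larger $C$.

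\begin{remark}[The bounds match]\label{rem:match}
In both equations, the term $\sigma^2/\tau^2$ and the remaining terms move in the same direction as $\tau$ varies. Hence $|\alpha^{-2}(t)-\alpha^{-2}(0)|\le|t|/\sigma^2$ for $\alpha\in\{\alpha_*,\alpha_B\}$. The upper and lower bounds are therefore both $(1+o(1))\alpha^2(0)$ whenever $\alpha^2(0)/\sigma^2=o(m^{1/8})$. With no condition on the noise, the two parts (b) show that least squares over $K_j$ is within a factor $1+C\eps$ of the lower bound for all estimators that use $\lfloor(1-8\eps)m\rfloor$ samples. When $\sigma>0$, the two parts (b) and their proofs hold for all $m$ and $n$, without Assumption \ref{a:size}.
\end{remark}

\subsection{Posterior Means and Centroids}

\begin{theorem}[Recovery of the posterior mean]\label{thm:mean}
Suppose that Assumptions \ref{a:size}--\ref{a:prior} hold and that
\begin{equation}\label{eq:reg}
\alpha_B^2(-\eps)\le(1+\eps^{3/4})\,\alpha_B^2(6\eps).
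\end{equation}
Then, with probability at least $1-C\sqrt\eps$, every minimizer $\hat\theta$ in Theorem \ref{thm:upper}(b) satisfies
\[
\big|\hat\theta-\E[\theta\mid G,y]\big|^2\le C\sqrt\eps\;\alpha_B^2(0),
\]
and $\sigma^2+\tr\Cov(\theta\mid G,y)=(1+O(\sqrt\eps))\,\alpha_B^2(0)$. If $\sigma=0$, the same holds for every minimizer of $\Psi_*$ over $\mathcal S$.
\end{theorem}

For noiseless data, then, the single potential $\Psi_*$ is Bayes optimal at every sample size that satisfies \eqref{eq:reg}. A convex body is \emph{isotropic} if its uniform distribution has mean zero and covariance $\Id$.

\begin{corollary}[Centroids of random sections]\label{cor:centroid}
For every isotropic convex body $K\subset\R^n$ there is a convex function $\Psi_*$ with the following property. Let $\delta_0>0$ and $\delta_0n\le m\le(1-\delta_0)n$. Let $\mathcal S$ be the affine subspace of codimension $m$ through a uniform point of $K$, with an independent uniformly random direction. With probability at least $1-Cn^{-1/16}$, every minimizer of $\Psi_*$ over $\mathcal S$ lies within distance $Cn^{1/2-1/32}$ of the centroid of $K\cap\mathcal S$, while the root mean square distance of $K\cap\mathcal S$ from its centroid is at least $\sqrt n/C$. Here $C$ depends only on $\delta_0$.
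\end{corollary}

\section{Special Cases}

\textbf{Independent coordinates.} Take the model of \cite{VH}, whose feature covariance is $\Sigma/n$ in their notation, and suppose that each coefficient has a log-concave density given its eigenvalue. Conditionally on $\Sigma$, Assumption \ref{a:prior} holds. By the law of large numbers, the denominator in \eqref{eq:VH} converges to their weighted Fisher information, so $\alpha_*^2(0)$ converges to their bound. Their family of potentials, indexed by $\delta$ and $\sigma$, is replaced by the distances to the sublevel sets of one function.

\textbf{Gaussian.} If $\pi=\mathcal N(0,S)$, then $\psi_\tau(x)=\frac12x^TS^{-1}x+\iota(\tau)$ and $d(\tau)=\tr S(S+\tau^2\Id)^{-1}$. The bodies $K_j$ are ellipsoids, and Theorem \ref{thm:upper}(b) is generalized ridge regression in constrained form.

\textbf{Dependent coordinates.} Assumption \ref{a:prior} covers the uniform distribution on bounded monotone sequences, or on positive semidefinite matrices of bounded trace. It also covers every density proportional to $e^{-\|\beta\|}$ for a norm $\|\cdot\|$, such as a nuclear, Besov or total variation norm. In each case the features may be arbitrarily correlated.

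\section{Conclusion}
For log-concave priors and Gaussian data, convexity of the potential costs nothing to first order, and one convex function serves all sample sizes and noise levels. The accuracy is relative to the total error $r$, so our bounds do not determine an excess risk smaller than $\eps\sigma^2$. We have not optimized the exponent $1/8$ or studied the cost of evaluating $\Psi_*$. It would be interesting to know whether the same bodies $K_j$ are optimal for classification and for non-Gaussian features.

\appendix

\section{Useful Facts}

Throughout the appendices, $m$ exceeds a large universal constant, since otherwise the probability bounds are vacuous. We write $\kappa:=m^{3/4}=\eps^2m$ and note that $m^{1/4}=\eps^2\sqrt m$. All statements are invariant under a common rescaling of $\theta$, $\sigma$ and $\tau$, which we often use to take $\tau=1$.

\subsection{Gaussian Comparison}
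Let $G'$ be a standard Gaussian matrix with $m$ rows, and let $g,g'$ be independent standard Gaussian vectors. For a compact set $T'$ put
\[
\Phi:=\min_{v\in T'}|G'v|,\qquad \phi:=\min_{v\in T'}\big(|g||v|-\ip{g'}{v}\big)_+ .
\]
By \cite[Theorem 3]{TOH}, $\Pb(\Phi<c)\le2\Pb(\phi\le c)$, and if $T'$ is convex then also $\Pb(\Phi>c)\le2\Pb(\phi\ge c)$. To state the consequence that we need, let
\[
\rho(x):=\big(\sigma^2+|x-\theta|^2\big)^{1/2},\qquad \ell_\pm(x):=(\sqrt m\pm m^{1/4})\rho(x)-\ip{H}{x-\theta}.
\]

\begin{proposition}\label{p:gordon}
Let $T\subset\R^n$ be closed and convex, $c\ge0$ and $\rho_1>0$. Suppose that with probability $1-O(\eps)$,
\begin{enumerate}[label=(\roman*)]
\item some $x\in T$ has $\ell_+(x)\le c$, and
\item every $x\in T$ with $\ell_-(x)\le c$ has $\rho(x)<\rho_1$.
\end{enumerate}
Then with probability $1-O(\eps)$ the set $\{x\in T:|y-Gx|\le c\}$ is non-empty and $\rho<\rho_1$ on it.
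\end{proposition}

\begin{proof}
Condition on $\theta$ and write $Gx-y=G'v$ with $v=(x-\theta,\sigma)$. Take $g'=(H,g_0)$. With probability $1-O(\eps)$ we have $\big||g|-\sqrt m\big|+|g_0|\le m^{1/4}$, and then $\ell_-(x)\le|g||v|-\ip{g'}{v}\le\ell_+(x)$ for all $x$. Taking limits in $c$ gives $\Pb(\Phi\le c)\le2\Pb(\phi\le c)$ and, in the convex case, $\Pb(\Phi>c)\le2\Pb(\phi>c)$. Apply the first inequality to $T\cap\{\rho\ge\rho_1\}$ and the second to $T$, each intersected with a ball whose radius tends to infinity. Then average over $\theta$.
\end{proof}

\subsection{Properties of the Degrees of Freedom}
For a matrix $\Gamma\succeq0$, let $A_\Gamma$ be the covariance of $\theta$ given $\Gamma^{1/2}\theta+H$, and put $\mathsf d(\Gamma):=\E\tr(\Gamma A_\Gamma)$. Thus $d(\tau)=\mathsf d(\tau^{-2}\Id)$. We use three standard facts.
\begin{itemize}
\item The posterior is log-concave. If $\Gamma\succeq s\Id$, it satisfies the Poincar\'e inequality with constant $1/s$ \cite{BL}.
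\item The density of $\Gamma^{1/2}\theta+H$ is log-concave, and its negative logarithm has Hessian $\Id-\Gamma^{1/2}A_\Gamma\Gamma^{1/2}$. Hence $\Gamma^{1/2}A_\Gamma\Gamma^{1/2}\preceq\Id$.
\item For $B\succeq0$, the derivatives at $t=0$ along $\Gamma+tB$ of the mutual information and of $\E A_\Gamma$ are $\frac12\E\tr(BA_\Gamma)$ and $-\E[A_\Gamma BA_\Gamma]$, respectively \cite{GSV,PP}.
\end{itemize}
At noise level $\tau$ we write $\eta:=\eta_\tau(V_\tau)$ and
\begin{equation}\label{eq:uxi}
u:=\frac{\theta-\eta}{\tau},\qquad \xi:=\frac{V_\tau-\eta}{\tau}=\tau\nabla U_\tau(V_\tau),\qquad D:=\Cov(u\mid V_\tau).
\end{equation}
Then $H=\xi-u$, $\ \E|u|^2=\E\tr D=d(\tau)$, and $\tau^2\nabla^2U_\tau=\Id-D\succeq0$.

\begin{proposition}\label{p:mono}
If $\Gamma\preceq\Gamma'$, then $\mathsf d(\Gamma)\le\mathsf d(\Gamma')$. Moreover,
\begin{equation}\label{eq:deriv}
-\tau\iota'(\tau)=d(\tau),\qquad -\tau d'(\tau)=2\,\E\tr D(\Id-D)>0,
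\end{equation}
and $d(0+)=n$, $d(\infty)=0$.
\end{proposition}

\begin{proof}
The derivative of $\mathsf d$ in direction $B\succeq0$ is $\E\tr[B(A_\Gamma-A_\Gamma\Gamma A_\Gamma)]$. It is non-negative because $A_\Gamma^{1/2}\Gamma A_\Gamma^{1/2}\preceq\Id$. Taking $B=\Id$ gives the identities in \eqref{eq:deriv}. The inequality is strict, since $D\succ0$ and $D\equiv\Id$ would make $U_\tau$ affine. Next, $d(\tau)\le\tau^{-2}\tr\Cov\theta\to0$ as $\tau\to\infty$. Finally, $\iota(\tau)\ge h(\theta)-\frac n2\log(2\pi e\tau^2)$. Together with $-\tau\iota'=d\le n$ and monotonicity, this forces $d(0+)=n$.
\end{proof}

\subsection{Dimension-Free Variance Bounds}

\begin{proposition}\label{p:var}
Let $d=d(\tau)$. For every symmetric matrix $M$:
\begin{enumerate}[label=(\alph*)]
\item $\Var(u^TMu)\le4\E|Mu|^2$. In particular, $\Var\tr D\le\Var|u|^2\le4d$.
\item $\E\ip{\xi}{u}^2\le6d$.
\item $\Var\big(U_\tau(V_\tau)-|\xi|^2/2\big)\le5d$.
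\item As a function of $V_\tau/\tau$, the matrix $D$ satisfies $\sum_i\|\partial_iD\|_F^2\le8\tr D(\Id-D)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\tau=1$ and write $U=U_1$, $V=V_1$. Given $V$, the Poincar\'e inequality says that the bilinear form
\[
\mathcal Q(f_1,f_2):=\E[\ip{\nabla f_1}{\nabla f_2}\mid V]-\Cov(f_1,f_2\mid V)
\]
on functions of $u$ is positive semidefinite. Take $f_1=\ip{w}{u}$ for a fixed vector $w$, and $f_2=u^TMu$. Differentiating the posterior gives $\partial_wD=\E[\ip wu\,uu^T\mid V]$. Since $\E[u\mid V]=0$,
\[
\mathcal Q(f_1,f_2)=-\Cov(f_1,f_2\mid V)=-\partial_w\tr(MD),\qquad \mathcal Q(f_1,f_1)=w^T(\Id-D)w .
\]
The Cauchy--Schwarz inequality for $\mathcal Q$ now gives
\begin{equation}\label{eq:key}
\big(\partial_w\tr(MD)\big)^2\le Q_M\;w^T(\Id-D)w,\qquad Q_M:=4\E[|Mu|^2\mid V]-\Var(u^TMu\mid V).
\end{equation}

For (d), note that $Q_M$ and $\Var(u^TMu\mid V)$ are both at most $4\|M\|_F^2$. By \eqref{eq:key} and the ordinary Cauchy--Schwarz inequality,
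\[
\|\partial_wD\|_F^2\le4\min\{w^TDw,\ w^T(\Id-D)w\}.
\]
Summing over an eigenbasis of $D$ proves (d). In particular, $D$ and its first derivatives are bounded, which justifies the integrations by parts below.

The factor $\Id-D$ in \eqref{eq:key} is $\nabla^2U$, the curvature of the law of $V$. To use this, let $\mathsf L\varphi:=\Delta\varphi-\ip{\nabla U}{\nabla\varphi}$ for smooth compactly supported $\varphi$. Bochner's formula reads
\[
\E(\mathsf L\varphi)^2=\E\|\nabla^2\varphi\|_F^2+\E\,\nabla\varphi^T(\Id-D)\nabla\varphi ,
\]
and the functions $\mathsf L\varphi$ are dense among the centered square-integrable functions of $V$ \cite{CFM}. Since $\E[f\,\mathsf L\varphi]=-\E\ip{\nabla f}{\nabla\varphi}$,
\begin{equation}\label{eq:dual}
\big(\E\ip{\nabla f}{\nabla\varphi}\big)^2\le a\,\E(\mathsf L\varphi)^2\ \text{ for all }\varphi\quad\Longrightarrow\quad\Var f(V)\le a .
\end{equation}

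For (a), \eqref{eq:key} and \eqref{eq:dual} give $\Var\tr(MD)\le\E Q_M$. Add $\E\Var(u^TMu\mid V)$ to both sides.

For (b) and (c), the symmetry of third derivatives gives $\sum_i\partial_iD_{il}=\partial_l\tr D$. Integration by parts therefore shows that, for a vector field $W$,
\begin{equation}\label{eq:ibp}
\E\ip{\xi}{DW}=\E\tr(D\nabla W)+\E\ip{\nabla\tr D}{W}.
\end{equation}
The function in (c) has gradient $D\xi$. Take $W=\nabla\varphi$. By \eqref{eq:key} and Cauchy--Schwarz, the square of the right side of \eqref{eq:ibp} is at most $(\E\tr D^2+4d)\,\E(\mathsf L\varphi)^2\le5d\,\E(\mathsf L\varphi)^2$. So (c) follows from \eqref{eq:dual}.

Finally, take $W=\xi$ and put $b:=\E\ip\xi u^2=\E\ip{\xi}{D\xi}$. Since $\E\ip\xi u=0$, \eqref{eq:ibp} and (a) give
\[
b=\E\tr D(\Id-D)+\E\big[|u|^2\ip u\xi\big]\le d+2\sqrt{db}.
\]
Hence $b\le(1+\sqrt2)^2d\le6d$.
\end{proof}

\section{Fundamental Limits}\label{app:lower}

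\subsection{The Noiseless Bound}

\begin{proposition}\label{p:lower}
Let $\theta$ have a log-concave density, in any dimension, with $d(\tau)\ge(1+2\eps)m$. Then every randomized function $\hat\theta$ of $(G,G\theta)$ satisfies $|\hat\theta-\theta|^2\ge(1-C\eps)m\tau^2$ with probability at least $1-C\eps$.
\end{proposition}

\begin{proof}
Increase $\tau$ until $d(\tau)=(1+2\eps)m$, and rescale so that $\tau=1$. We first add label noise of variance $\sigma_0^2:=\eps^2m$, and remove it in Step 4.

Let $\mathcal O_{k,s}$ consist of the first $k$ rows of $G$, their noisy labels, and the side observation $\sqrt s\,\theta+H$. Given the rows, this is a Gaussian observation with $\Gamma=s\Id+\sigma_0^{-2}G_k^TG_k$, where $G_k$ contains those rows. For $k\le m$ and $s\ge\eps$, put
\[
w:=\theta-\E[\theta\mid\mathcal O_{k,s}],\qquad \mathcal E_k(s):=\E|w|^2,\qquad \Phi_k(s):=I(\theta;\mathcal O_{k,s}).
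\]
Then $\Phi_k'=\mathcal E_k/2$, and $\mathcal E_k$ is non-increasing. The law of $\theta$ given any of the samples is log-concave, so Proposition \ref{p:mono} may be applied conditionally on them. It shows that $s\mathcal E_k(s)$ is non-decreasing. It also gives $\mathcal E_k(s)\le\mathcal E_0(\eps)\le d(1)/\eps\le2m/\eps$.

\textbf{Step 1: Concentration.} Fix the rows, and let $g$ be one of them. Let $\mathcal E^-$ and $\mathcal E^+$ be the mean squared errors without and with its label. Conditionally on the other samples, compare $\Gamma=s\Id$ with $\Gamma'=s\Id+\sigma_0^{-2}gg^T$ in Proposition \ref{p:mono}. Since $\sigma_0^{-2}g^TA_{\Gamma'}g\le1$, we get
\begin{equation}\label{eq:one}
0\le\mathcal E^--\mathcal E^+\le1/s .
\end{equation}
By the Efron--Stein inequality, $\Var\E[|w|^2\mid G]\le m/s^2$. Next, apply Proposition \ref{p:var}(a) to the signal $\Gamma^{1/2}\theta$, with $\Gamma=s\Id+\sigma_0^{-2}G_k^TG_k$ and $M=\Gamma^{-1}$. This gives $\Var(|w|^2\mid G)\le4\E[|w|^2\mid G]/s$. Therefore
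\begin{equation}\label{eq:conc}
\Var|w|^2\le9m/\eps^2 .
\end{equation}
This bound does not depend on the value of $\sigma_0$.

\textbf{Step 2: The information in one sample.} Let $f(x):=\frac12\log(1+x/\sigma_0^2)$. We claim that for $k<m$,
\begin{equation}\label{eq:inc}
f(\mathcal E_k(s))-C\eps^2\le\Phi_{k+1}(s)-\Phi_k(s)\le f(\mathcal E_k(s)).
\end{equation}
Write $\mathcal O=\mathcal O_{k,s}$. Let $g$ be the new row, and let $Y=\ip gw+\sigma_0Z$ be its centered label. The increment equals $h(Y\mid g,\mathcal O)-h(\sigma_0Z)$. The upper bound holds because the Gaussian maximizes entropy at a given variance. Given $(w,\mathcal O)$, the label $Y$ is Gaussian with variance $\sigma_0^2+|w|^2$. Since conditioning reduces entropy, the increment is at least
\[
\E f(|w|^2)-I(g;Y\mid\mathcal O).
\]
By \eqref{eq:conc} and $|f''|\le\sigma_0^{-4}$, the first term is at least $f(\mathcal E_k(s))-C/(\eps^6m)=f(\mathcal E_k(s))-C\eps^2$.

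For the second term, let $\E'$ denote expectation given $\mathcal O_{k+1,s}$. We have $\nabla_g\log p(Y\mid g,\mathcal O)=\E'[wZ]/\sigma_0$. The Gaussian logarithmic Sobolev inequality, applied to the law of $g$ given $(Y,\mathcal O)$, yields
\[
I(g;Y\mid\mathcal O)\le\frac{\E|\E'[wZ]|^2}{2\sigma_0^2}.
\]
Let $\bar w:=\E'w$. The posterior covariance is at most $\Id/s$, so $|\E'[(w-\bar w)Z]|^2\le\E'[Z^2]/s$. By \eqref{eq:one}, $\E|\bar w|^2=\mathcal E_k(s)-\mathcal E_{k+1}(s)\le1/s$. Also $\E|\bar w|^4\le\E|w|^4\le Cm^2/\eps^2$. Splitting according to whether $Z^2\le16\log m$ gives
\[
\E|\bar w\,\E'Z|^2\le\E\big[|\bar w|^2Z^2\big]\le C\eps^{-1}\log m .
\]
Hence $I(g;Y\mid\mathcal O)\le C\log m/(\eps^3m)\le C\eps^2$, which proves \eqref{eq:inc}.

\textbf{Step 3: Trading samples for side information.} We have $f(x)=\min_{c>0}\{cx/2+f^*(c)\}$ with the convex function
\[
f^*(c):=\tfrac12\big(c\sigma_0^2-1-\log(c\sigma_0^2)\big).
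\]
Choose the minimizing $c$ for $x=\mathcal E_k(s)$. By \eqref{eq:inc} and concavity of $\Phi_k$,
\[
\Phi_{k+1}(s)\ge\Phi_k(s+c)+f^*(c)-C\eps^2 .
\]
Iterate this from $(m,2\eps)$ down to $k=0$, and apply Jensen's inequality to the $m$ values of $c$. We obtain
\begin{equation}\label{eq:low}
\Phi_m(2\eps)\ge\inf_{x>0}R(x)-C\eps^2m,\qquad R(x):=\Phi_0(2\eps+x)+mf^*(x/m).
\end{equation}
Here $2R'(x)=\mathcal E_0(2\eps+x)+\sigma_0^2-m/x$. For $x\ge1$ this is positive, because
\[
\mathcal E_0(2\eps+x)\ge\frac{(1+2\eps)m}{2\eps+x}\ge\frac mx .
\]
Also $R(0+)=\infty$. So the infimum is attained at some $x_*\in(0,1)$, and
\begin{equation}\label{eq:stat}
\mathcal E_0(2\eps+x_*)=m/x_*-\sigma_0^2\ge(1-\eps^2)m .
\end{equation}

For the opposite inequality, fix $c=x_*/m$ and put $c':=c/(1+c/\eps)$. Since $s\mathcal E_k(s)$ is non-decreasing, $\Phi_k(s+c)-\Phi_k(s)\ge c'\mathcal E_k(s)/2$ for $s\ge\eps$. Moreover $f^*(c')\le f^*(c)+c/(2\eps)$. Thus \eqref{eq:inc} gives $\Phi_{k+1}(s)\le\Phi_k(s+c)+f^*(c)+c/(2\eps)$, and iteration yields
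\[
\Phi_m(\eps)\le\Phi_0(\eps+x_*)+mf^*(x_*/m)+1/(2\eps).
\]
Subtract this from \eqref{eq:low} and use concavity of $\Phi_m$ and $\Phi_0$:
\[
\tfrac\eps2\,\mathcal E_m(\eps)\ge\Phi_m(2\eps)-\Phi_m(\eps)\ge\tfrac\eps2\,\mathcal E_0(2\eps+x_*)-C\eps^2m .
\]
By \eqref{eq:stat}, $\mathcal E_m(\eps)\ge(1-C\eps)m$.

\textbf{Step 4: Removing the noise.} Suppose that, in addition to $\mathcal O_{m-1,\eps}$, we observe the last row $g$ and its label with noise variance $1/a$. Let $\Delta(a)$ be the information gained, and let $\omega(a)$ be $a$ times the resulting mean squared error for $\ip g\theta$. Then $\omega(a)=2a\Delta'(a)$, and $\omega$ is non-decreasing by Proposition \ref{p:mono}.

Put $a=\sigma_0^{-2}$ and $x=a\,\mathcal E_{m-1}(\eps)$, so that $x\ge1/(2\eps^2)$ by Step 3. The lower bound in \eqref{eq:inc} at $a$, and the Gaussian entropy bound at $a/2$, give
\[
\omega(a)\log2\ge2\Delta(a)-2\Delta(a/2)\ge\log\frac{1+x}{1+x/2}-C\eps^2\ge\log2-C\eps^2 .
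\]
The rows are exchangeable, so
\[
\E\,\mathsf d(\eps\Id+aG^TG)=\eps\mathcal E_m(\eps)+m\,\omega(a)\ge\eps m+m-C\eps^2m .
\]
For $a'\ge a$, let $w_{a'}$ be the error of the posterior mean when all $m$ labels have noise variance $1/a'$ and $s=\eps$. Then $\E\,\mathsf d(\eps\Id+a'G^TG)\le\eps\E|w_{a'}|^2+m$. Proposition \ref{p:mono} therefore gives $\E|w_{a'}|^2\ge(1-C\eps)m$.

Realize the labels as the process $a'G\theta+B_{a'}$, with $B$ a Brownian motion. By martingale convergence, $w_{a'}$ tends in $L^4$ to
\[
w_\infty:=\theta-\bar\theta,\qquad \bar\theta:=\E[\theta\mid G,\,G\theta,\,\sqrt\eps\,\theta+H].
\]
Hence $\E|w_\infty|^2\ge(1-C\eps)m$, and \eqref{eq:conc} holds for $w_\infty$.

\textbf{Step 5: Arbitrary estimators.} Let $v$ be a unit vector parallel to $\hat\theta-\bar\theta$. Then
\[
|\hat\theta-\theta|^2\ge|w_\infty|^2-\ip{w_\infty}{v}^2 .
\]
The posterior that defines $\bar\theta$ has Poincar\'e constant at most $1/\eps$, so $\E\ip{w_\infty}v^2\le1/\eps$. Chebyshev's and Markov's inequalities, both at level $\eps m$, finish the proof.
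\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\textbf{Part (b).} Let $\tau=\tau_B(6\eps)$. For $\sigma=0$, apply Proposition \ref{p:lower} directly. Otherwise append to $\theta$ an independent vector $\theta'\sim\mathcal N(0,\sigma^2\Id_N/N)$, and append $N$ Gaussian columns $G'$ to $G$. The extended prior is log-concave. Its degrees of freedom at $\tau$ are $d(\tau)+\sigma^2/(\tau^2+\sigma^2/N)$, which exceeds $(1+2\eps)m$ for large $N$.

Apply Proposition \ref{p:lower} to the estimator $(\hat\theta(G,G\theta+G'\theta'),0)$, whose squared error is $|\hat\theta-\theta|^2+|\theta'|^2$. As $N\to\infty$, $|\theta'|^2\to\sigma^2$ in probability, and the law of $G'\theta'$ tends to that of $z$ in total variation. The constants do not depend on $N$, so (b) follows.

\textbf{Part (a).} Rescale so that $\tau_*(6\eps)=1$. Put $p:=n-m\ge6\eps m$ and $J:=n-d(1)=\mathcal I(V_1)$. Equation \eqref{eq:int} becomes
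\[
\sigma^2+p^2/J=p+6\eps m .
\]
This gives $J\ge p/2$. Since $J\le n$, it also gives $\sigma^2\le2m$.

Let $P$ be the orthogonal projection onto the row space of $G$, and let $P^\perp:=\Id-P$. We have $\mathcal S=\theta+G^+z+\ker G$. Given $P$, the vector $G^+z$ is rotation invariant in the row space. Its squared norm $z^T(GG^T)^{-1}z$ is independent of $P$ and is distributed as $\sigma^2\chi^2_m/\chi^2_{p+1}$, with independent numerator and denominator. We may therefore replace $G^+z$ by $\tilde bP\zeta$, where $\zeta\sim\mathcal N(0,\Id_n)$ and $\tilde b^2=\sigma^2/\chi^2_{p+1}$ are independent of each other and of $(\theta,G)$.

Put $b^2:=(1-\eps)\sigma^2/p$. With probability $1-O(\eps)$ we have $\tilde b\ge b$ and, because $\hat\theta\in\mathcal S$,
\begin{equation}\label{eq:row}
|P(\hat\theta-\theta)|^2=\tilde b^2|P\zeta|^2\ge(1-\eps)mb^2 .
\end{equation}
If $b\ge1$, we are done.

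Otherwise, on the event $\tilde b\ge b$, write $\tilde b\zeta=b\zeta_1+(\tilde b^2-b^2)^{1/2}\zeta_2$ with independent standard Gaussian $\zeta_1,\zeta_2$. Let $\tilde\theta:=\theta+b\zeta_1$. On that event, $\mathcal S$ is a randomized function of $(G,G\tilde\theta)$, and hence so is $\hat\theta$. The signal $\tilde\theta$ is log-concave. By \eqref{eq:d}, its degrees of freedom at noise variance $1-b^2$ equal
\[
n-(1-b^2)J=m+\frac Jp\,(6\eps m-\eps\sigma^2)\ge(1+2\eps)m .
\]
Apply Proposition \ref{p:lower} to the estimator $P\tilde\theta+P^\perp\hat\theta$ of $\tilde\theta$. With probability $1-O(\eps)$,
\[
|P^\perp(\hat\theta-\theta)-bP^\perp\zeta_1|^2\ge(1-C\eps)m(1-b^2).
\]
Given $G$, the vector $P^\perp\zeta_1$ is standard Gaussian in dimension $p$ and independent of $\hat\theta-\theta$. Since $pb^2\le\sigma^2$, the left side is at most $(1+C\eps)(|P^\perp(\hat\theta-\theta)|^2+\sigma^2)$ with probability $1-O(\eps)$. Adding \eqref{eq:row} gives $r(\hat\theta)\ge(1-C\eps)m$. \qed

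\section{Optimal Implicit Bias}\label{app:upper}

\subsection{Construction of $\Psi_*$}
Writing $\psi_\tau(x)=\sup_w\{U_\tau(x+w)-|w|^2/2\tau^2\}$ shows that $\psi_\tau$ is convex and lower semicontinuous, and that $\psi_\tau\ge U_\tau$. The Gibbs variational principle states that
\[
U_\tau(v)=\min_\nu\Big\{\KL(\n��\|\pi)+\frac1{2\tau^2}\int|v-x|^2\,\nu(dx)\Big\},
\]
and the minimum is attained at the posterior given $V_\tau=v$. Hence, for every $\nu$ with mean $x$,
\begin{equation}\label{eq:gibbs}
\psi_\tau(x)\le\KL(\nu\|\pi)+\frac{\tr\Cov\nu}{2\tau^2}.
\end{equation}
Let $\mu$ be the posterior given $V_\tau$. Taking $\nu=\mu$ in \eqref{eq:gibbs} and $v=V_\tau$ in \eqref{eq:psi} gives matching bounds, so
\begin{equation}\label{eq:val}
\psi_\tau(\eta)=U_\tau(V_\tau)-\tfrac12|\xi|^2=\KL(\mu\|\pi)+\tfrac12\tr D .
\end{equation}
This variable has mean $\iota(\tau)+d(\tau)/2$. Its variance is at most $5d(\tau)$ by Proposition \ref{p:var}(c). Taking $w=\tau\xi$ and using convexity of $U_\tau$ gives
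\begin{equation}\label{eq:sub}
\psi_\tau(x)\ge\psi_\tau(\eta)+\ip{\xi}{x-\eta}/\tau\qquad\text{for all }x .
\end{equation}
At $\tau=\tau_j$, inequality \eqref{eq:gibbs} with $\nu=\mu$ shows that $F_j(\eta)\le\KL(\mu\|\pi)-\iota(\tau_j)+\frac12|\tr D-j^4|$. By \eqref{eq:val} and Proposition \ref{p:var},
\begin{equation}\label{eq:Fmom}
\E F_j(\eta)\le j^2,\qquad \E F_j(\eta)_+^2\le Cj^4\qquad(\tau=\tau_j).
\end{equation}

The function $F_j$ is convex, lower semicontinuous and coercive. It is finite in the interior of the support of $\pi$, by \eqref{eq:gibbs} with $\nu$ uniform on a small ball. It is infinite elsewhere: in \eqref{eq:psi}, send $v-x$ to infinity along the outer normal of a hyperplane through $x$ that has the support on one side. Thus $F_j$ has an open domain and is continuous on it. By Jensen's inequality, $F_j(\E\theta)\le j^2<3j^3-1$. It follows that the sets $K_j$ with $j^4<n$ are compact and convex, that they contain $\E\theta$ in their interiors, and that $K_j\subset\operatorname{int}K_{j+1}$.

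Let $N_j$ be the gauge of $K_j$ centered at $\E\theta$, and define
\[
\Psi_*(x):=\max_{j^4<n}\big\{a_j+b_j(N_j(x)-1)\big\}.
\]
Take $a_1=b_1=1$. For $j>1$, choose $a_j$ larger than the maximum of all earlier terms on $K_j$. Then choose $b_j>0$ so large that the $j$th term is at most $a_1$ on $K_{j-1}$. With these choices, $\{\Psi_*\le a_j\}=K_j$.

\subsection{The Two Properties of $K_j$}

\begin{proposition}\label{p:body}
In the notation \eqref{eq:uxi} at noise level $\tau$:
\begin{enumerate}[label=(\alph*)]
\item If $d(\tau)\le j^4$, then $\eta\in K_j$ with probability at least $1-C/j$.
\item If $j^4<n$ and $q:=\tau^2/\tau_j^2\in[1,2]$, then with probability at least $1-C/j^2$,
\[
\sup_{x\in K_j}\frac{\ip{\xi}{x-\theta}}{\tau}\le\frac{j^4-d(\tau)}2+\frac{j^4(q-1)^2}4+5j^3 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $i\ge j$ with $i^4<n$. Then $\tau_i\le\tau$, so $V_\tau$ can be realized by adding independent noise to $V_{\tau_i}$. In this coupling, $\eta=\E[\eta_{\tau_i}(V_{\tau_i})\mid V_\tau]$. Jensen's inequality and \eqref{eq:Fmom} give $\E F_i(\eta)_+^2\le Ci^4$. Hence $\Pb(F_i(\eta)>2i^3)\le C/i^2$. Sum over $i\ge j$.

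(b) For $x\in K_j$, definitions \eqref{eq:F} and \eqref{eq:K} give $\psi_\tau(x)\le\iota(\tau_j)+j^4/(2q)+3j^3$. By \eqref{eq:val} and Proposition \ref{p:var}, with probability at least $1-C/j^2$,
\[
\psi_\tau(\eta)\ge\iota(\tau)+d(\tau)/2-j^3,\qquad |\ip\xi u|\le j^3 .
\]
By \eqref{eq:deriv}, $\iota(\tau_j)-\iota(\tau)\le\frac12j^4\log q$. Insert these bounds into \eqref{eq:sub}, and use $x-\theta=x-\eta-\tau u$ and $\log q+1/q-1\le(q-1)^2/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
Rescale so that the relevant solution, $\tau_*(-\eps)$ or $\tau_B(-\eps)$, equals $1$. Put $d:=d(1)$, $J:=n-d$ and $j:=j(1)$. In both cases $d<m$, so
\[
j\ge1/\eps,\qquad j^3=O(\kappa),\qquad j^4=d+O(\kappa).
\]
We treat the two parts together, using a parameter $\lambda$ such that
\begin{equation}\label{eq:lam}
0\le\lambda\le\min\{1,m/n\},\qquad \sigma^2+d+\lambda^2J\le(1-\eps)m .
\end{equation}

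\textbf{A good event.} Let $H=\xi-u$ be the decomposition \eqref{eq:uxi} at level $1$, and let $H=\xi'-u'$ be the decomposition at level $\tau_j\le1$. If $j^4\ge n$, take $\xi'=0$ and $u'=-H$ instead. We have $\Var(\lambda|H|^2)\le2m$, and $m/\kappa^2\le\eps$. So Propositions \ref{p:var} and \ref{p:body} show that the following hold with probability $1-O(\eps)$:
\begin{gather*}
\eta\in K_j,\qquad \sup_{x\in K_j}\ip{\xi'}{x-\theta}\le C\kappa,\\
|u|^2=d+O(\kappa),\qquad \ip\xi u=O(\kappa),\qquad \lambda|\xi|^2=\lambda J+O(\kappa),
\end{gather*}
and the same three estimates hold for $(\xi',u')$. The last estimate follows from $|\xi|^2=|H|^2-|u|^2+2\ip\xi u$.

Choose a universal $C_0$ so that, on this event, both decompositions satisfy
\[
\lambda|\xi|^2\le\lambda J+C_0\kappa,\qquad \sigma^2+|\lambda\xi-u|^2\le\bar\rho^2:=\sigma^2+d+\lambda^2J+C_0\kappa .
\]
By \eqref{eq:lam}, $\sqrt m-\bar\rho\ge\eps\sqrt m/3$. Define
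\[
T_\lambda:=\{x:\ \dist(x,K_j)^2\le\lambda(\lambda J+C_0\kappa)\}.
\]

\textbf{Condition (i) of Proposition \ref{p:gordon}.} The point $x_0:=\eta+\lambda\xi$ lies in $T_\lambda$, and $x_0-\theta=\lambda\xi-u$. Therefore $\rho(x_0)\le\bar\rho$ and $\ip H{x_0-\theta}=d+\lambda J+O(\kappa)$. For a universal $C_1$,
\[
\ell_+(x_0)\le c_\lambda:=\sqrt m\,\bar\rho-d-\lambda J+C_1\kappa .
\]

\textbf{Condition (ii).} For $x\in T_\lambda$ we have $\ip{\xi'}{x-\theta}\le\lambda J+C\kappa$. Write $H=(\lambda\xi'-u')+(1-\lambda)\xi'$. The Cauchy--Schwarz inequality in $\R^{n+1}$ gives
\[
\sigma^2+\ip H{x-\theta}\le\bar\rho\,\rho(x)+\lambda(1-\lambda)J+C\kappa .
\]
Consequently,
\[
\ell_-(x)\ge(\sqrt m-\bar\rho-m^{1/4})\rho(x)+\bar\rho^2-d-\lambda J-C\kappa .
\]
If $\ell_-(x)\le c_\lambda$, then
\[
(\sqrt m-\bar\rho-\eps^2\sqrt m)\,\rho(x)\le(\sqrt m-\bar\rho)\,\bar\rho+C\eps^2m ,
\]
and hence $\rho(x)<(1+C\eps)\sqrt m$.

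Suppose that $c_\lambda\ge0$. By Proposition \ref{p:gordon}, with probability $1-O(\eps)$,
\begin{equation}\label{eq:concl}
\{x\in T_\lambda:|y-Gx|\le c_\lambda\}\ \text{ is non-empty, and }\ r\le(1+C\eps)m\ \text{ on it.}
\end{equation}

\textbf{Part (b).} Take $\lambda=0$, which satisfies \eqref{eq:lam} by \eqref{eq:bayes}. Then $T_0=K_j$, and $c_0\ge\sqrt{md}-d\ge0$. Every constrained least squares solution lies in the set \eqref{eq:concl}.

\textbf{Part (a).} Let $\lambda_0:=(m-d)/(n-d)\le m/n$. Equation \eqref{eq:int} says that $\sigma^2+d+\lambda_0^2J=(1-\eps)m$, so \eqref{eq:lam} holds on $[0,\lambda_0]$. We have $c_0\ge0$. Since $d+\lambda_0J=m$, we also have $c_{\lambda_0}\le-\eps m/3+C_1\kappa<0$. Choose $\lambda\in[0,\lambda_0]$ with $c_\lambda=0$. The set \eqref{eq:concl} is then $T_\lambda\cap\mathcal S$. As it is non-empty, it contains every minimizer of $\dist(\cdot,K_j)$ over $\mathcal S$. \qed

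\subsection{Proof of Theorem \ref{thm:mean}}

\textbf{Minimizers of $\Psi_*$.} Let $\sigma=0$, and let $j$ be the least integer with $j^4\ge m+7\kappa$. Then $j^4=m+O(\kappa)<n$ and $\tau_B(6\eps)\le\tau_j\le\tau_B(-\eps)$. We apply Proposition \ref{p:gordon} with $T=K_j$ and $c=0$.

At level $\tau_j$, with probability $1-O(\eps)$, we have $\eta\in K_j$, $|u|\ge\sqrt m+2m^{1/4}$ and $|\ip\xi u|\le\kappa$. Then
\[
\ell_+(\eta)/\tau_j\le(\sqrt m+m^{1/4})|u|-|u|^2+\kappa\le0,
\]
which is condition (i).

For (ii), rescale so that $\tau_B(-\eps)=1$, and use the decomposition at level $1$. By \eqref{eq:reg}, Proposition \ref{p:body}(b) applies with $q-1\le\eps^{3/4}$. With probability $1-O(\eps)$,
\[
\sup_{x\in K_j}\ip\xi{x-\theta}\le\tfrac12\eps m+C\eps^{3/2}m,\qquad |u|\le\big(1-\tfrac\eps2+C\eps^2\big)\sqrt m .
\]
Thus on $K_j$,
\[
\ell_-(x)\ge\big(\tfrac\eps2-C\eps^2\big)\sqrt m\,|x-\theta|-\tfrac12\eps m-C\eps^{3/2}m ,
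\]
so $\ell_-(x)\le0$ implies $|x-\theta|<(1+C\sqrt\eps)\sqrt m$.

It follows that, with probability $1-O(\eps)$, the set $K_j\cap\mathcal S$ is non-empty and $r\le(1+C\sqrt\eps)\alpha_B^2(-\eps)$ on it. Because $K_j$ is a sublevel set of $\Psi_*$, this set contains all minimizers of $\Psi_*$ over $\mathcal S$.

\textbf{Comparison with the posterior mean.} Now let $\sigma\ge0$, $\bar\theta:=\E[\theta\mid G,y]$ and $\alpha:=\alpha_B(0)$. Combine \eqref{eq:reg} with Theorem \ref{thm:lower}(b), and with either Theorem \ref{thm:upper}(b) or the bound just proved. With probability $1-O(\eps)$, all the minimizers in question satisfy
\[
r(\hat\theta)\le(1+C\sqrt\eps)\alpha^2,\qquad\text{and}\qquad r(\bar\theta)\ge(1-C\sqrt\eps)\alpha^2 .
\]
By Markov's inequality, outside a set of data of probability $C\sqrt\eps$, these inequalities hold with posterior probability at least $1-\sqrt\eps$. Fix such data. The second inequality gives
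\[
\sigma^2+\tr\Cov(\theta\mid G,y)\ge(1-C\sqrt\eps)\alpha^2 .
\]

The posterior is log-concave. Borell's lemma \cite{Bor} states that if a ball has mass $1-p>1/2$ under a log-concave law, then its dilate by a factor $t\ge1$ misses mass at most $(p/(1-p))^{(1+t)/2}$. Apply it to the ball around $\hat\theta$ given by the first inequality, and integrate the tail. This gives
\[
\sigma^2+\tr\Cov(\theta\mid G,y)+|\hat\theta-\bar\theta|^2=\E[r(\hat\theta)\mid G,y]\le(1+C\sqrt\eps)\alpha^2 .
\]
The last two displays prove the theorem. \qed

\subsection{Proof of Corollary \ref{cor:centroid}}
In this proof, constants may depend on $\delta_0$, and we may assume that $n$ is large. Let $\pi$ be uniform on $K$, and let $\sigma=0$. The posterior is uniform on $K\cap\mathcal S$, so its mean is the centroid. By Theorem \ref{thm:mean}, it suffices to verify \eqref{eq:reg} and $n/C\le\alpha_B^2(0)\le n$.

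We use two results about isotropic log-concave laws on $\R^n$. Their densities are bounded by $C^n$ \cite{KlL}, so $h(\theta)\ge-Cn$. Their Poincar\'e constants are at most $C\log n$ \cite{Kla}.

For $\tau\le1$, the first result and \eqref{eq:deriv} give
\[
n\log(1/\tau)-Cn\le\iota(\tau)\le n/2+d(\tau)\log(1/\tau).
\]
Hence $\tau\ge1/C$ whenever $d(\tau)\le(1-\delta_0/2)n$. In particular, $\alpha_B^2(0)=m\tau_B^2(0)\ge n/C$. Also $\alpha_B^2(0)=\tau_B^2(0)\,d(\tau_B(0))\le\tr\Cov\theta=n$.

For such $\tau$, put $\bar D:=\E D$. Comparison with the best linear estimator gives $\bar D\preceq\Id/(1+\tau^2)$, so $\tr\bar D(\Id-\bar D)\ge d(\tau)/C$. The vector $V_\tau/\tau$ has Poincar\'e constant at most $C\log n$. By Proposition \ref{p:var}(d),
\[
\tr\bar D(\Id-\bar D)=\E\tr D(\Id-D)+\E\|D-\bar D\|_F^2\le C\log n\;\E\tr D(\Id-D).
\]
Now \eqref{eq:deriv} gives $-\tau d'(\tau)\ge d(\tau)/(C\log n)$. Integrating between $\tau_B(6\eps)$ and $\tau_B(-\eps)$ yields
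\[
\log\frac{\alpha_B^2(-\eps)}{\alpha_B^2(6\eps)}\le C\eps\log n ,
\]
which implies \eqref{eq:reg} for large $n$. \qed

\end{document}
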